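\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\sI{\mathcal{I}}
\def\sD{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\Large\textsc{The Best Backward Move for Reversible SGLD:\\
Stein's Paradox and $d/(8\log d)$ Steps without a Rejection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient steps are hard to get past a Metropolis-Hastings (MH) test. The reversible SGLD proposal of Wu, Wang and Wong adds a backward move whose purpose is to make these steps acceptable. We ask how much the best backward move can achieve. We show that enlarging the noise of the backward move, as originally proposed, can make the proposal ratio exponentially small, while shrinking toward the starting point makes it large. In dimension $d$, under bounds on the gradient step and on the change in the log target, the resulting exact MH chain coincides with unadjusted SGLD for $(1-o(1))\,d/(8\log d)$ iterations with high probability. This needs no smoothness, no vanishing learning rate, and no match between the injected noise and the temperature of the target. The constant $8$ is sharp: when the mini-batch gradients are not all alike, no reversible chain on the same state space follows SGLD for longer, whatever its target. We also find the exact exponent of the best one-step error, and extend the construction to gradients that dominate the noise.
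\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{welling} is widely used because each iteration needs only a mini-batch of data. At a fixed learning rate it does not preserve the posterior. A Metropolis-Hastings (MH) test restores a known invariant distribution, but it rejects steps that the user would like to keep. It is therefore natural to ask how much of SGLD can survive an exact test.

Work on this problem has mostly modified the forward step or the schedule of the test. For full gradients, the step sizes that give a reasonable acceptance rate are understood both in equilibrium and before it \cite{rr,crr}, and Metropolized integrators are pathwise accurate as the step size tends to zero \cite{bourabee}. For stochastic gradients, one full-data test can be shared among many steps of a suitable integrator \cite{amagold,ggmc}. AdamMCMC \cite{adammcmc} stretches the proposal along the update direction, so that the return move becomes more likely.

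Wu, Wang and Wong \cite{www} took another route. Their MH algorithm with batch tempering (MHBT), which builds on \cite{mint}, keeps the mini-batch in the state. Their proposal, reversible SGLD (RSGLD), leaves the SGLD step unchanged and mixes it with a \emph{backward move}, which goes against the gradient with enlarged noise. This move is useful because it appears in the numerator of the MH ratio for forward steps. Any density could play that role. This suggests a question that, to our knowledge, has not been asked: \emph{what is the best backward move, and for how long can it get every SGLD step accepted?}

The closest theory concerns the reversible kernel nearest to a given one. Billera and Diaconis \cite{bd} showed that the usual MH kernel is nearest in an $L^1$ distance whose rows are weighted by the target. Diaconis and Miclo \cite{dm} studied a version for paths started from the target, and Nielsen and Weber \cite{nw} treated finite matrices by convex optimization. Choi \cite{choi} studied the kernel that restores detailed balance by raising the smaller of two opposite flows, which is also what a backward move does. We measure the distance along paths started from a point, and in the worst case over a region. In these distances the usual MH kernel can be very far from optimal.

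We propose a backward move that shrinks the parameter toward its initial value. The idea is to regard the backward move as an estimator of the previous state, scored by logarithmic loss. In high dimension such an estimator is improved by shrinkage \cite{js,komaki}. Links between this phenomenon and the transience of Markov processes go back to Brown \cite{brown} and Eaton \cite{eaton}. The choice of a backward kernel is also familiar from sequential Monte Carlo \cite{ddj}, where it controls importance weights and may change with time. Here one fixed Gaussian density is used inside an ordinary MH test.

We prove that the resulting chain i) agrees with SGLD for $(1-o(1))\,d/(8\log d)$ iterations, and ii) has one-step error $\exp\{-(1+o(1))\sigma^2d^2/(8R^2)\}$ on a ball of radius $R$, where $\sigma$ is the size of the injected noise. Both statements are optimal among all reversible chains on the state space of MHBT, including the constants. They apply to models in which the usual test rejects after a number of iterations that does not grow with $d$. The results concern the transient phase, and we make no claim of faster mixing. One consequence is a warning: exact chains with very different targets can produce the same long trajectory without a single rejection.

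Section~\ref{sec:methods} describes the algorithm and states the results. Section~\ref{sec:examples} applies them to a model with few active directions and to neural networks. The proofs are in the appendices.

\section{Methods}\label{sec:methods}

We begin by explaining why a new backward move is needed, and then define it. Next we give matching upper and lower bounds on the agreement between SGLD and a reversible chain. Finally we treat strong gradients.

\subsection{MHBT with a shrinking backward move}

Let $\ell_1,\dots,\ell_n$ be the log likelihoods of the observations, as functions of $\theta\in\R^d$. Let $\sI_m$ be the collection of batches of size $m$. For $I\in\sI_m$, write $\hat\mu_I=m^{-1}\sum_{i\in I}\ell_i$ and let $\hat g_I$ be its gradient. States are denoted by $z=(\theta,I)$ and $z'=(\theta',J)$. All densities on states are taken with respect to $\lambda$, the product of Lebesgue measure and the uniform distribution on $\sI_m$. With a flat prior, the target of MHBT is
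\[
\tilde\pi(z)=e^{c\hat\mu_I(\theta)},
\]
where $n/c$ is the temperature. Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_d)$, and let $Z$ denote a standard Gaussian vector. SGLD sets $\theta'=\theta+\epsilon\hat g_I(\theta)+\sigma Z$ and draws a fresh batch $J$. Its kernel $F$ has density
\[
f(z,z')=\phi_\sigma\big(\theta'-\theta-\epsilon\hat g_I(\theta)\big).
\]
The choice in \cite{www} is $\sigma=\sqrt{2\epsilon}/n$, but we allow any $\sigma>0$.

RSGLD proposes from the equal mixture of $f$ and $\phi_{\beta\sigma}(\theta'-\theta+\epsilon\hat g_I(\theta))$, with $\beta\geq1$. Proposition~1 of \cite{www} asserts that, for $\beta>1$ and strong gradients, the proposal ratio of a forward move exceeds one with high probability. Its proof omits the factor $\beta^{-d}$ in $\phi_{\beta\sigma}$, and the assertion fails when that factor is included.

\begin{proposition}\label{prop:inflate}
Suppose that $\hat g_I\equiv g$ is constant. Let $Q=q(z',z)/q(z,z')$ be the ratio of a proposal $q$, evaluated at $z'\sim F(z,\cdot)$.
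\begin{enumerate}
\item[(i)] If $q\geq f/2$ depends only on $\theta'-\theta$, then $\E Q\leq2$.
\item[(ii)] Take RSGLD with fixed $\beta>1$, $\sigma=\sqrt{2\epsilon}/n$, $\epsilon=d^{-2}$ and $\epsilon\|g\|/\sigma=d$. The hypotheses of Case~1 of \cite[Proposition~1]{www} hold, but
\[
Q\leq\exp\Big\{-d\Big(\log\beta-\frac{1-\beta^{-2}}2\Big)+O_P(\sqrt d)\Big\}\longrightarrow0 .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:strong}. By part (i), a large proposal ratio requires giving up translation invariance, just as improving on the usual estimator of a normal mean does. We place the origin at the initial value, so that $\theta_0=0$, and shrink toward it:
\begin{equation}\label{eq:proposal}
b(z,z')=\phi_\sigma\big(\theta'-(1-\gamma)\theta\big),\qquad q=(1-\rho)f+\rho\, b .
\end{equation}
The two constants are determined by a radius $R>0$ through
\begin{equation}\label{eq:tuning}
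\Gamma=\frac{\sigma^2d^2}{R^2+2\sigma^2d},\qquad \gamma=\frac{\Gamma}{2d},\qquad \rho=e^{-\Gamma/8}.
\end{equation}
To see why this helps, ignore the gradient, so that $\theta'=\theta+\sigma Z$. Then
\[
\log\frac{b(z',z)}{f(z,z')}=\frac{\|\theta'-\theta\|^2-\|(1-\gamma)\theta'-\theta\|^2}{2\sigma^2}.
\]
The numerator is the squared error saved by shrinking the observation $\theta'$ when estimating $\theta$. Our $\gamma$ is about half the James-Stein shrinkage at radius $R$, because we need to control the lower tail of the saving rather than its mean.

Algorithm~\ref{alg} gives the resulting kernel $P_R$. It is an ordinary MH algorithm, so it is exactly reversible for $\tilde\pi$. The backward move adds $O(d)$ operations per iteration.

\begin{algorithm}[H]
\caption{MHBT with a shrinking backward move}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: data, batch size $m$, constants $c,\epsilon,\sigma$, radius $R$.
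\State Compute $\gamma,\rho$ from \eqref{eq:tuning}. Set $\theta_0=0$ and draw $I_0$ uniformly.
\For{$k=0,1,\dots$}
\State Draw $J$ uniformly and $Z\sim N(0,I_d)$.
\State With probability $1-\rho$ set $\theta'=\theta_k+\epsilon\hat g_{I_k}(\theta_k)+\sigma Z$.
\State Otherwise set $\theta'=(1-\gamma)\theta_k+\sigma Z$.
\State Set $z_{k+1}=z'=(\theta',J)$ with probability $\min\Big\{1,\frac{\tilde\pi(z')q(z',z_k)}{\tilde\pi(z_k)q(z_k,z')}\Big\}$, and $z_{k+1}=z_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Agreement with SGLD and optimality among reversible chains}\label{sec:theory}

For a Markov kernel $P$ on $\R^d\times\sI_m$, define the one-step error
\[
\delta_P(\theta)=\E_I\big\|P((\theta,I),\cdot)-F((\theta,I),\cdot)\big\|_{TV},
\]
where $I$ is uniform. Let $\Delta_N(P)$ be the total variation distance between the laws of $(z_0,\dots,z_N)$ under $P$ and under $F$, both started from $\theta_0=0$ with $I_0$ uniform. Both quantities lie in $[0,1]$. Since SGLD never stays in place, a small $\Delta_N(P)$ means in particular that rejections are unlikely.

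All model and tuning parameters may depend on $d$. Our assumptions are imposed on a measurable set $\sD\subset\R^d$, which may be the whole space.

\begin{assum}\label{as:drift}
$\epsilon\|\hat g_I(\theta)\|\leq K\sigma$ for all $\theta\in\sD$ and $I\in\sI_m$.
\end{assum}

\begin{assum}\label{as:target}
There is $W\geq0$ such that, for $\theta\in\sD$, $I$ uniform and $z'\sim F(z,\cdot)$,
\[
\Pr\big(\log\tilde\pi(z)-\log\tilde\pi(z')>W+\sqrt{Wu}\,\big)\leq3e^{-u}\qquad\text{for all }u>0.
\]
\end{assum}

Assumption~\ref{as:drift} can be enforced by clipping. Assumption~\ref{as:target} limits how far the log target can fall in one step, and Appendix~\ref{app:applications} gives sufficient conditions. The results of this subsection use no relation between $\hat g_I$ and $\tilde\pi$. They hold for any measurable vector fields and any positive target density.

The lower bounds apply to all \emph{reversible kernels}. By this we mean kernels on $\R^d\times\sI_m$ that satisfy detailed balance for some measure $\pi\,d\lambda$, where $\pi$ is finite, and positive on $\sD\times\sI_m$. We do not require $\pi$ to be integrable or to equal $\tilde\pi$. Some condition must exclude models in which SGLD is itself reversible, such as the constant gradient of Proposition~\ref{prop:inflate}. Mini-batch noise is enough.

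\begin{assum}\label{as:noise}
There is $\kappa\in(0,1]$ such that, for $\theta\in\sD$ and independent uniform batches $I,I'$,
\[
\Pr\big(\epsilon\|\hat g_I(\theta)-\hat g_{I'}(\theta)\|\geq\kappa\sigma\big)\geq\kappa .
\]
\end{assum}

Our first theorem identifies the best one-step error on a ball.

\begin{thm}\label{thm:step}
Let $R>0$, and define $\Gamma$ by \eqref{eq:tuning}.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:drift} and~\ref{as:target}, every $\theta\in\sD$ with $\|\theta\|\leq R$ satisfies
\[
\delta_{P_R}(\theta)\leq6\exp\Big\{-\frac\Gamma8+2\sqrt{(K^2+W)\Gamma}\Big\}.
\]
\item[(ii)] Suppose that Assumptions~\ref{as:drift} and~\ref{as:noise} hold and that $\sD$ contains the ball $\{\|\theta\|\leq R\}$. If $\Gamma\to\infty$, $\Gamma=o(d)$ and $K^2+\log(1/\kappa)=o(\Gamma)$, then
\[
\inf_{P\ \mathrm{reversible}}\ \sup_{\|\theta\|\leq R}\delta_P(\theta)\geq\exp\Big\{-(1+o(1))\frac\Gamma8\Big\}.
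\]
\end{enumerate}
\end{thm}

We now turn to whole trajectories. Let $\omega_N$ be the probability under SGLD that one of $\theta_0,\dots,\theta_N$ lies outside $\sD$, and put
\[
N_d=\frac{d}{8\log d},\qquad R_N=\sigma\Big(\sqrt N\big(\sqrt d+2\sqrt{\log d}\big)+NK\Big).
\]

\begin{thm}\label{thm:path}
There is a universal constant $c_0>0$ for which the following holds.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:drift} and~\ref{as:target}, if $d\geq3$ and $1\leq N\leq c_0d/(K^2+W+\log d)$, then $\Delta_N(P_{R_N})\leq\omega_N+2/d$.
\end{enumerate}
Now fix $\eta\in(0,1)$, let $d\to\infty$, and suppose that $\omega_d\to0$.
\begin{enumerate}
\item[(ii)] Under Assumptions~\ref{as:drift} and~\ref{as:target} with $K^2+W=o(\log d)$,
\[
\Delta_N(P_{R_N})\to0\qquad\text{for }N=\lfloor(1-\eta)N_d\rfloor .
\]
\item[(iii)] Under Assumptions~\ref{as:drift} and~\ref{as:noise} with $K^2+\log(1/\kappa)=o(\log d)$,
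\[
\inf_{P\ \mathrm{reversible}}\Delta_N(P)\to1\qquad\text{for }N=\lceil(1+\eta)N_d\rceil .
\]
\end{enumerate}
\end{thm}

When both sets of conditions hold, the distance from SGLD to the nearest reversible chain jumps from zero to one at $N_d$. Part (iii) covers every backward move, every acceptance rule and every target, even if they are designed with full knowledge of the data and the starting point. It does not follow from Theorem~\ref{thm:step}(ii), because a kernel could place its errors at states that SGLD rarely visits.

The constant remains sharp without mini-batch noise, for instance with full gradients, if the target is prescribed. If a target satisfies Assumption~\ref{as:target}, then so does its tilt by $e^{\ip{e_1}{\theta}/\sigma}$, with $W$ replaced by $O(W+K+1)$. Part (ii) therefore applies to both targets. After time $N_d$, at least one of them must be given up.

\begin{proposition}\label{prop:two}
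Suppose that Assumption~\ref{as:drift} holds with $K^2=o(\log d)$ and that $\omega_d\to0$. Let $P^{(1)}$ and $P^{(2)}$ be reversible kernels for $\pi$ and $\pi e^{\ip{e_1}{\theta}/\sigma}$, respectively. Then $\Delta_N(P^{(1)})+\Delta_N(P^{(2)})\geq1-o(1)$ for $N=\lceil(1+\eta)N_d\rceil$.
\end{proposition}

These three results are proved in Appendix~\ref{app:main}.

\begin{remark}\mbox{}
\begin{enumerate}
\item In Theorem~\ref{thm:path}(ii), $\gamma\sim1/(2N)$ and $N\rho\to0$. With high probability the backward move is never proposed. It acts only through its density in the MH ratio.
\item Heuristically, $e^{-\Gamma/8}$ is the chance that a Gaussian step from radius $R$ reduces the norm. Thus $N_d$ is roughly the time at which a random walk first steps closer to its starting point.
\item Almost nothing is lost in equilibrium. Since $q\geq(1-\rho)f$, the density of accepted moves is at least $1-\rho$ times that of the usual MH chain with proposal $f$. The same inequality holds between their Dirichlet forms.
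\item Restricting $\tilde\pi$ to a compact set that contains the ball of radius $R_N$ does not affect Theorem~\ref{thm:path}(ii), since the two chains agree until the unrestricted one leaves that set. So the phenomenon does not rely on an improper target.
\end{enumerate}
\end{remark}

\subsection{A backward move for strong gradients}

When the gradient step is much larger than the noise, the term $K^2$ in Theorem~\ref{thm:step} is costly. For smooth likelihoods it can be reduced by first stepping against the gradient, as RSGLD does. We replace $b$ in \eqref{eq:proposal} by
\begin{equation}\label{eq:strong}
b(z,z')=\phi_\sigma\Big(\theta'-(1-\gamma)\big(\theta-\epsilon\hat g_J(\theta)\big)\Big),
\end{equation}
and call the resulting MH kernel $P'_R$. Unlike RSGLD, this move uses the \emph{proposed} batch $J$. A forward step is then reversed with the batch that generated it. This removes the need for the assumption in \cite{www} that all batches have nearly the same gradient. The cost is one more batch gradient for each of the two proposal densities in the test.

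\begin{assum}\label{as:smooth}
Each $\hat\mu_I$ is twice continuously differentiable on $\R^d$ with gradient $\hat g_I$. Its Hessian has operator norm at most $L$ and nuclear norm at most $S$ everywhere.
\end{assum}

\begin{thm}\label{thm:strong}
Suppose that Assumptions~\ref{as:drift}, \ref{as:target} and~\ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] If $\epsilon L\leq\alpha$, $\epsilon S\leq\alpha\Gamma$ and $(\epsilon LK)^2+W\leq\alpha^2\Gamma$ for some $\alpha\in(0,1/100]$, then
\[
\delta_{P'_R}(\theta)\leq7e^{-(1/8-12\alpha)\Gamma}\qquad\text{for }\theta\in\sD,\ \|\theta\|\leq R .
\]
\item[(ii)] Let $A'=\epsilon S+(\epsilon LK)^2+W+\log d$. There is a universal $c_1>0$ such that, if $d\geq3$, $\epsilon L\leq1/200$ and $1\leq N\leq c_1d/(A'+K\sqrt{A'})$, then $\Delta_N(P'_{R_N})\leq\omega_N+2/d$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:strong}. In part (i), $K$ enters only through $\epsilon LK$. The result therefore allows $K\gg\sqrt d$, the strong-gradient regime of \cite[Proposition~1]{www}, and it controls the full MH ratio.

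\section{Examples}\label{sec:examples}

The examples are analytic, and their assumptions are checked in Appendix~\ref{app:applications}.

\subsection{A model with few active directions}

Take the circular regression model $\ell_i(\theta)=\cos(y_i-\ip{x_i}{\theta})$, with $x_i\in\mathbb Z^r\times\{0\}^{d-r}$. Fix $r$, the data, $m<n$, $c$, $\epsilon$ and $\sigma$, and let $d$ grow. Suppose that there is no $\theta$ at which all $n$ gradients coincide. For instance, one can take $x_1=x_2=x_3=e_1$ and $y=(0,2\pi/3,4\pi/3)$.

Under the usual MH test with proposal $f$, the first rejection occurs at an almost surely finite time whose law does not depend on $d$. Algorithm~\ref{alg} accepts all of the first $(1-\eta)N_d$ steps with probability tending to one, at any fixed learning rate. No reversible chain follows SGLD for $(1+\eta)N_d$ steps. The whole improvement comes from coordinates that do not enter the likelihood.

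The same conclusions hold with $c$ replaced by $-c$. The two exact chains can thus be coupled to agree for $(1-\eta)N_d$ iterations with high probability, although one target favors the best fits and the other favors the worst.

\subsection{Neural networks}

Consider a classifier with $d$ weights and any architecture. Suppose that the predicted probabilities are bounded below by $\zeta>0$, and that batch gradients are clipped to norm $G_0$. With the usual SGLD noise $\sigma^2=2\epsilon/n$, Theorem~\ref{thm:path}(i) gives $\Delta_N(P_{R_N})\leq2/d$ for
\[
N\leq\frac{c_0\,d}{\epsilon nG_0^2/2+|c|\log(1/\zeta)+\log d}.
\]
Nonsmooth activations are allowed, and the guarantee improves as the network grows. It requires heavy overparametrization. At the sizes and noise level used in the experiments of \cite{www} our bounds are vacuous, and we do not offer them as an explanation of those experiments.

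\section{Conclusion}

We have determined how much a backward move can do for the acceptance of SGLD steps. Shrinkage toward the starting point lets an exact MH chain reproduce SGLD for about $d/(8\log d)$ iterations, and no reversible chain does better. The matching lower bound on trajectories requires $K^2=o(\log d)$. For larger gradients we have given lower bounds on the time of agreement, and we do not know whether they are optimal.

\appendix

\section{Proofs of the main theorems}\label{app:main}

We measure $\theta$ and $R$ in units of $\sigma$. Then the noise has density $\phi=\phi_1$, and SGLD reads $\theta'=\theta+v_I(\theta)+Z$, where $v_I(\theta)=\epsilon\hat g_I(\sigma\theta)/\sigma$. We use two standard facts \cite{blm}. An $l$-Lipschitz function of $Z$ exceeds its mean by more than $l\sqrt{2u}$ with probability at most $e^{-u}$. Its variance is at most the expected squared norm of its gradient.

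We first prove three lemmas. The first gives the upper bounds and treats both backward moves at once. Put $\chi=0$ for \eqref{eq:proposal} and $\chi=1$ for \eqref{eq:strong}.

\begin{lem}\label{lem:upper}
Fix $\|\theta\|\leq R$. Let $I,J$ be independent and uniform, let $\theta'=\theta+v_I(\theta)+Z$, and define
\[
\xi=v_I(\theta)-\chi v_I(\theta'),\qquad
C=\ip Z\xi_++\frac{\sqrt\Gamma}2\|\xi\|+\frac{\|\xi\|^2}2+\log\frac{\tilde\pi(z)}{\tilde\pi(z')}.
\]
For every $t\geq0$, the one-step error at $\theta$ is at most $2e^{-\Gamma/8+t}+\Pr(C>t)$.
\end{lem}

\begin{proof}
Write $b^*(z,z')=b(z',z)\tilde\pi(z')/\tilde\pi(z)$. The density of accepted moves is
\[
\min\Big\{q(z,z'),\frac{\tilde\pi(z')}{\tilde\pi(z)}q(z',z)\Big\}\geq\min\{(1-\rho)f,\rho b^*\}\geq(1-\rho)f\,1\{\rho b^*\geq f\}.
\]
Hence the error is at most $\rho+\Pr(\rho b^*<f)$.

We have $f(z,z')=\phi(Z)$ and $b(z',z)=\phi\big((1-\gamma)(Z+\xi)-\gamma\theta\big)$. Define
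\[
Y=\tfrac12\|Z\|^2-\tfrac12\|(1-\gamma)Z-\gamma\theta\|^2 .
\]
By \eqref{eq:tuning}, $\gamma\leq1/4$ and $\gamma^2(R^2+2d)=\Gamma/4$, so $\gamma\|\theta\|\leq\sqrt\Gamma/2$. Expanding the square gives $\log(b^*/f)\geq Y-C$.

Put $s=1+2\gamma-\gamma^2\geq1$, and note that $\log s\geq2\gamma-3\gamma^2$. A Gaussian integral gives
\[
\E e^{-Y}=s^{-d/2}e^{\gamma^2\|\theta\|^2/s}\leq\exp\{-\gamma d+\gamma^2(R^2+2d)\}=e^{-\Gamma/4}.
\]
On the event $\{\rho b^*<f,\ C\leq t\}$ we have $Y<\Gamma/8+t$. By Markov's inequality, this has probability at most $e^{-\Gamma/8+t}$. Finally, $\rho\leq e^{-\Gamma/8+t}$.
\end{proof}

For the lower bounds, let $P$ be reversible for $\pi$. Let $p(z,z')$ be a jointly measurable density of the absolutely continuous part of $P(z,\cdot)$. By uniqueness of the Lebesgue decomposition, $\pi(z)p(z,z')=\pi(z')p(z',z)$ almost everywhere. Define the Hellinger errors
\[
h(z)=\int\big(\sqrt p-\sqrt f\big)^2(z,z')\,\lambda(dz'),\qquad
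D(\theta,\theta')=\E_{I,J}\big(\sqrt p-\sqrt f\big)^2(z,z'),
\]
and $\bar h(\theta)=\E_Ih(\theta,I)=\int D(\theta,\theta')\,d\theta'$. Then $0\leq h\leq2$ and $\bar h\leq2\delta_P$.

For real $k\geq2$, put $r_k=\sqrt{1-1/k}$ and $M_k(\theta,\theta')=\phi(\theta'-r_k\theta)$. This is the Ornstein-Uhlenbeck kernel with stationary law $\nu_k=N(0,kI_d)$. As an operator on $L^2(\nu_k)$ it is self-adjoint, with eigenvalues $r_k^j$ for $j\geq0$. The next lemma shows that this kernel leaves very quickly any set on which $P$ is too close to $F$.

\begin{lem}\label{lem:lower}
Fix $a\in(0,1/10)$. Suppose that Assumptions~\ref{as:drift} and~\ref{as:noise} hold, $\tau\to\infty$ and $K^2+\log(1/\kappa)=o(\tau)$. Let
\[
G_k=\big\{\theta\in\sD:\ \bar h(\theta)\leq e^{-(1-a)\tau},\ \ (1-r_k)^2\|\theta\|^2\leq2(1-6a)\tau\big\}.
\]
For large $\tau$, uniformly in $k$ and in the reversible kernel $P$,
\[
\|1_{G_k}M_k1_{G_k}\|_{L^2(\nu_k)\to L^2(\nu_k)}\leq e^{-a^2\tau/10}.
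\]
\end{lem}

\begin{proof}
Put $t=e^{-a\tau}$. For an ordered pair $(\theta,\theta')$ with $\theta\in G_k$, let $w=\theta'-\theta$ and
\[
U_I=\log\big[\pi(\theta,I)\,\phi(w-v_I(\theta))\big].
\]
Call a batch $I$ \emph{usable} for this pair if $\phi(w-v_I(\theta))\geq t\phi(w)$. Call the pair \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item[(R1)] The fraction of batches that are not usable is at most $\kappa/8$.
\item[(R2)] The fraction of pairs $(I,I')$ with $|U_I-U_{I'}|\geq2t$ is at least $\kappa/2$.
\item[(R3)] $M_k(\theta,\theta')\leq e^{(1-5a)\tau}\phi(w)$.
\end{enumerate}

\emph{Step 1: most pairs are regular.} Fix $\theta\in G_k$ and draw $\theta'\sim M_k(\theta,\cdot)$. Then $w=Z-y$, where $y=(1-r_k)\theta$ satisfies $\|y\|^2\leq2(1-6a)\tau$.

For large $\tau$ we have $K\|y\|+K^2/2\leq a\tau/2$. A batch can therefore be unusable only if $\ip{v_I}{Z}<-a\tau/2$. This has probability at most $\exp\{-a^2\tau^2/(8K^2)\}\leq e^{-\tau}$. By Markov's inequality, (R1) fails with probability at most $8e^{-\tau}/\kappa$.

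The difference $U_I-U_{I'}$ equals $\ip{v_I-v_{I'}}{Z}$ plus a constant. If $\|v_I-v_{I'}\|\geq\kappa$, it lies in $(-2t,2t)$ with probability at most $2t/\kappa$, whatever $\pi$ is. Such pairs of batches form a fraction at least $\kappa$ of all pairs. By Markov's inequality, (R2) fails with probability at most $4t/\kappa^2$.

Finally, $\log[M_k(\theta,\theta')/\phi(w)]=\|y\|^2/2-\ip yZ$. So (R3) fails only if $-\ip yZ>a\tau$, which has probability at most $e^{-a^2\tau/4}$.

\emph{Step 2: detailed balance forces an error at one end of a pair.} For $\theta,\theta'\in G_k$, let
\[
\Lambda=\log\frac{\pi(z')f(z',z)}{\pi(z)f(z,z')},\qquad
x=\sqrt{\frac{p(z,z')}{f(z,z')}},\qquad x'=\sqrt{\frac{p(z',z)}{f(z',z)}} .
\]
Detailed balance gives $x=e^{\Lambda/2}x'$ almost everywhere. The squared distance from $(1,1)$ to this line is $1-1/\cosh(\Lambda/2)$, so
\[
(x-1)^2+(x'-1)^2\geq1-\frac1{\cosh(\Lambda/2)}\geq\frac{\Lambda^2\wedge1}{10}.
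\]
It follows that, for almost every $(\theta,\theta')$,
\begin{equation}\label{eq:pair0}
D(\theta,\theta')+D(\theta',\theta)\geq\frac1{10}\E_{I,J}\big[\min\{f(z,z'),f(z',z)\}\,(\Lambda^2\wedge1)\big].
\end{equation}

Suppose that both $(\theta,\theta')$ and $(\theta',\theta)$ are regular. At least half of the batches $J$ are usable for $(\theta',\theta)$. Fix one of them. Then $\Lambda=V-U_I$, where $V=\log[\pi(z')f(z',z)]$ does not depend on $I$. In each pair counted by (R2), at least one of $U_I,U_{I'}$ is at distance at least $t$ from $V$. Hence $|\Lambda|\geq t$ for a fraction at least $\kappa/4$ of the batches $I$. By (R1), a fraction at least $\kappa/8$ have this property and are also usable. Thus \eqref{eq:pair0} gives
\begin{equation}\label{eq:pair}
D(\theta,\theta')+D(\theta',\theta)\geq\frac{\kappa t^3}{160}\,\phi(w).
\end{equation}
By (R3), one of the two orderings of the pair therefore satisfies
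\begin{equation}\label{eq:oriented}
M_k(\theta,\theta')\leq\frac{320}{\kappa}e^{(1-2a)\tau}D(\theta,\theta').
\end{equation}

\emph{Step 3: the operator norm.} Let $\mathcal E$ be the set of ordered pairs with $\theta\in G_k$ that are not regular or satisfy \eqref{eq:oriented}. By Step 2, almost every pair in $G_k\times G_k$ belongs to $\mathcal E$ in at least one of its orderings. By Step 1 and the bound on $\bar h$, every $\theta\in G_k$ satisfies
\[
\int1_{\mathcal E}(\theta,\theta')M_k(\theta,\theta')\,d\theta'
\leq\frac{8e^{-\tau}}\kappa+\frac{4t}{\kappa^2}+e^{-a^2\tau/4}+\frac{320t}\kappa\leq2e^{-a^2\tau/4}
\]
for large $\tau$. The measure $\nu_k(d\theta)M_k(\theta,\theta')d\theta'$ is symmetric. For $\varphi$ supported on $G_k$, the Cauchy-Schwarz inequality gives
\[
|\ip{\varphi}{M_k\varphi}|\leq2\iint_{\mathcal E}|\varphi(\theta)\varphi(\theta')|\,\nu_k(d\theta)M_k(\theta,\theta')\,d\theta'
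\leq2\sqrt2\,e^{-a^2\tau/8}\|\varphi\|^2 .
\]
Since $1_{G_k}M_k1_{G_k}$ is self-adjoint, the lemma follows.
\end{proof}

The third lemma is a discrete form of the usual Hellinger criterion for singularity \cite{jacod}.

\begin{lem}\label{lem:hellinger}
Let $\bar\Sigma=\sum_{k<N}\bar h(\theta_k)$, computed along SGLD. Then $\Delta_N(P)\geq\Pr(\bar\Sigma\geq t)-e^{-t/9}$ for every $t>0$.
\end{lem}

\begin{proof}
Put $\Sigma=\sum_{k<N}h(z_k)$ and $\mathcal L=\prod_{k<N}(p/f)(z_k,z_{k+1})$. The variable $\mathcal L$ is the density of the absolutely continuous part of the path law of $P$ relative to that of $F$. Hence $1-\Delta_N(P)=\E(\mathcal L\wedge1)$.

Since $\int\sqrt{pf}\,d\lambda\leq1-h/2$, successive conditioning gives $\E[\mathcal L^{1/2}e^{\Sigma/2}]\leq1$. Under SGLD, $I_k$ is uniform and independent of $\theta_k$ and the past. Since $e^{-x}\leq1-x/3$ on $[0,2]$, we also have $\E e^{\bar\Sigma/3-\Sigma}\leq1$. H\"older's inequality with weights $2/3$ and $1/3$ yields $\E[\mathcal L^{1/3}e^{\bar\Sigma/9}]\leq1$. As $\mathcal L\wedge1\leq\mathcal L^{1/3}$, we conclude that $\E(\mathcal L\wedge1)\leq\Pr(\bar\Sigma<t)+e^{-t/9}$.
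\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
(i) Let $A=K^2+W$. We may assume that $A\leq\Gamma/4$, since otherwise the bound exceeds one. In Lemma~\ref{lem:upper}, $\xi=v_I(\theta)$ is independent of $Z$ and has norm at most $K$. Outside an event of probability $4e^{-\Gamma/8}$,
\[
\ip Z\xi\leq K\sqrt\Gamma/2,\qquad \log\tilde\pi(z)-\log\tilde\pi(z')\leq W+\sqrt{W\Gamma/8}.
\]
Then $C\leq(K+\sqrt{W/8})\sqrt\Gamma+A\leq\sqrt{9A\Gamma/8}+A\leq2\sqrt{A\Gamma}$. Apply the lemma with $t=2\sqrt{A\Gamma}$.

(ii) Fix $a\in(0,1/10)$ and set
\[
k=\frac{R^2}{(1+a)d},\qquad \tau=\frac{(1+a)^3}{1-6a}\cdot\frac\Gamma8 .
\]
The hypotheses imply that $d\to\infty$, $k\to\infty$ and $\Gamma\sim d^2/R^2$. Thus $(1-r_k)^2R^2\sim(1+a)^2\Gamma/4$, which is eventually below $2(1-6a)\tau$.

Suppose that $2\delta_P\leq e^{-(1-a)\tau}$ on the whole ball. Then $G_k$ contains the ball, whose $\nu_k$-measure tends to one. So $\ip{1_{G_k}}{M_k1_{G_k}}\geq1-2\nu_k(G_k^c)\to1$, contradicting Lemma~\ref{lem:lower}. Hence eventually $\sup_{\|\theta\|\leq R}\delta_P(\theta)\geq e^{-\tau}/2$ for every reversible $P$. Let $a\downarrow0$.
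\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
While SGLD remains in $\sD$, we have $\|\theta_k\|\leq\|Z_1+\dots+Z_k\|+kK$. By Gaussian concentration,
\begin{equation}\label{eq:radius}
\Pr\big(\theta_k\in\sD\text{ and }\|\theta_k\|\leq R_k\text{ for all }k\leq N\big)\geq1-\omega_N-Nd^{-2}.
\end{equation}
Couple a chain $P$ with SGLD maximally at each step, for as long as they agree. Since $I_k$ is independent of $\theta_k$ under SGLD,
\begin{equation}\label{eq:couple}
\Delta_N(P)\leq\omega_N+Nd^{-2}+N\sup_{\theta\in\sD,\ \|\theta\|\leq R_N}\delta_P(\theta).
\end{equation}

(i) Take $c_0=1/(18\cdot1024)$ and $A=K^2+W$. Then $N\leq d$ and $NK^2\leq d$, so $R_N\leq4\sqrt{Nd}$. It follows that $\Gamma\geq d/(18N)\geq1024(A+\log d)$. By Theorem~\ref{thm:step}(i), the supremum in \eqref{eq:couple} is at most $6e^{-\Gamma/16}\leq6d^{-64}$, which proves the claim.

(ii) If $K^2=o(\log d)$, then $R_k^2=(1+o(1))kd$ uniformly for $1\leq k\leq3N_d$. Hence $\Gamma\sim d/N\sim8\log d/(1-\eta)$. By Theorem~\ref{thm:step}(i), the last term of \eqref{eq:couple} is at most $Nd^{-1/(1-\eta)+o(1)}$, which tends to zero.

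(iii) Choose $a\in(0,1/10)$ with $1/(1+\eta/2)<1-6a$. Put $\tau=\log d$, and let $\mathcal W$ be the set of integers $k$ with $(1+\eta/2)N_d\leq k<N$. Then $|\mathcal W|\sim\eta d/(16\log d)$. Fix a reversible $P$, and let $E$ be the event that $\theta_k\in G_k$ for at least half of the times $k\in\mathcal W$. We show that $E$ is unlikely, first without drift and then with it.

Let $\Pr_0$ be the law of the chain with zero drift. Under $\Pr_0$, the variables $\theta_k/\sqrt k$ are standard Gaussian and form a Markov chain. Its transition operator $T_k$ from time $k-1$ to time $k$ is $M_k$ rescaled by $\sqrt k$, acting on $L^2(N(0,I_d))$. Let $\Pi_k$ be multiplication by the indicator of $G_k/\sqrt k$. Since $0\leq T_k^2\leq T_k$, Lemma~\ref{lem:lower} gives
\[
\|T_k\Pi_k\|^2=\|\Pi_kT_k^2\Pi_k\|\leq\|\Pi_kT_k\Pi_k\|\leq d^{-a^2/10}.
\]
For $\mathcal S\subset\mathcal W$, the probability that $\theta_k\in G_k$ for all $k\in\mathcal S$ equals $\ip{1}{Q_2\cdots Q_N1}$, where $Q_k=T_k\Pi_k$ for $k\in\mathcal S$ and $Q_k=T_k$ otherwise. It is thus at most $d^{-a^2|\mathcal S|/20}$. A union bound yields
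\[
\Pr_0(E)\leq2^Nd^{-a^2|\mathcal W|/40}=\exp\{-(a^2\eta/640+o(1))\,d\}.
\]

Now use the drift $v_I1_{\sD}$. The likelihood ratio of this chain with respect to $\Pr_0$ has second moment at most $e^{NK^2}$, because each step contributes a conditional factor at most $e^{K^2}$. The chain agrees with SGLD up to time $N$ outside an event of probability $\omega_N$. By the Cauchy-Schwarz inequality and $NK^2=o(d)$, under SGLD we have
\[
\Pr(E)\leq\omega_N+\big(e^{NK^2}\Pr_0(E)\big)^{1/2}\to0 .
\]

On the event in \eqref{eq:radius}, every $k\in\mathcal W$ satisfies, for large $d$,
\[
(1-r_k)^2\|\theta_k\|^2\leq(1+o(1))\frac d{4k}\leq\frac{2+o(1)}{1+\eta/2}\log d\leq2(1-6a)\tau .
\]
On that event, $\theta_k\notin G_k$ therefore implies $\bar h(\theta_k)>d^{a-1}$. So with probability tending to one,
\[
\bar\Sigma\geq\tfrac12|\mathcal W|\,d^{a-1}\longrightarrow\infty .
\]
All the bounds are uniform in $P$, and Lemma~\ref{lem:hellinger} completes the proof.
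\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Repeat the proof of Lemma~\ref{lem:lower} with $\kappa=1$, $D=D^{(1)}+D^{(2)}$ and $\bar h=\bar h^{(1)}+\bar h^{(2)}$. Replace (R2) by the condition $|\ip{e_1}{w}|\geq2t$, which fails with probability at most $2t$. The two log ratios satisfy $\Lambda^{(2)}-\Lambda^{(1)}=\ip{e_1}{w}$. So for a regular pair and any $I,J$, at least one of them has absolute value at least $t$. Adding the two versions of \eqref{eq:pair0} and using (R1) gives \eqref{eq:pair}.

Assumption~\ref{as:noise} was used nowhere else. The proof of Theorem~\ref{thm:path}(iii) therefore shows that $\bar\Sigma^{(1)}+\bar\Sigma^{(2)}\geq2t_d$ with probability tending to one, for some $t_d\to\infty$. Apply Lemma~\ref{lem:hellinger} to each kernel with $t=t_d$ and add the two inequalities.
\end{proof}

\section{Applications}\label{app:applications}

In this appendix we use the original units and take $\sD=\R^d$.

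\subsection*{Bounded log likelihoods}
If all the $\ell_i$ take values in one interval of length $B$, then Assumption~\ref{as:target} holds with $W=|c|B$. For the neural network example, $B=\log(1/\zeta)$ and $K^2=\epsilon^2G_0^2/\sigma^2=\epsilon nG_0^2/2$.

\subsection*{Lipschitz log likelihoods}
Let $c>0$ and $\mu=n^{-1}\sum_i\ell_i$. Suppose that Assumption~\ref{as:smooth} holds, and that $\|\nabla\ell_i\|\leq G_0$ and $\max_i\ell_i-\min_i\ell_i\leq B$ everywhere. Write
\[
\hat\mu_I(\theta)-\hat\mu_J(\theta')=[\hat\mu_I(\theta)-\mu(\theta)]+[\mu(\theta)-\mu(\theta')]+[\mu(\theta')-\hat\mu_J(\theta')].
\]
By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the first and last terms each exceed $B\sqrt{u/(2m)}$ with probability at most $e^{-u}$. Given $I$, the middle term is $\sigma G_0$-Lipschitz in $Z$ and has mean at most $\epsilon G_0^2+\sigma^2S/2$. So Assumption~\ref{as:target} holds with
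\[
W=c\epsilon G_0^2+c\sigma^2S/2+2c^2\big(B/\sqrt m+\sigma G_0\big)^2 .
\]
For bounded $B$, the contribution of the batches is negligible in the regime $c^2\ll m$ studied in \cite{www}.

\subsection*{Circular regression}
The log likelihoods and their gradients are bounded, so Assumptions~\ref{as:drift} and~\ref{as:target} hold with constants that do not depend on $d$. At each $\theta$, two observations have different gradients. Since $m<n$, so do two batches that differ only in these observations. The function $\max_{I,I'}\|\hat g_I-\hat g_{I'}\|$ is continuous and positive on the torus $(\R/2\pi\mathbb Z)^r$, and hence bounded below. This gives Assumption~\ref{as:noise} with fixed $\kappa$.

For the usual MH test, the last $d-r$ coordinates cancel from the ratio. The rejection probability is thus a continuous function on the product of the torus and $\sI_m$, and it does not depend on $d$. It is not identically zero, since otherwise $F$ would be reversible, contrary to Theorem~\ref{thm:path}(iii). The transition density of SGLD on this compact space is bounded below. So the first rejection time has a geometric tail.

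\section{Acceptance probability with strong gradients}\label{app:strong}

\begin{proof}[Proof of Proposition~\ref{prop:inflate}]
(i) Regard $f$ and $q$ as functions of $w=\theta'-\theta$. Then $\E Q=\int f(w)q(-w)/q(w)\,dw\leq2\int q(-w)\,dw=2$.

(ii) Put $v=\epsilon g/\sigma$, so that $\|v\|=n\sqrt{\epsilon/2}\,\|g\|=d$. The Hessians vanish and all batch gradients agree, so the two standing assumptions of \cite[Proposition~1]{www} hold. The conditions of its Case~1 become $\|Z\|\leq\eta_0d$ with high probability and $2\epsilon d^2\max\{\epsilon,\eta_0\}/(\beta^2-1)=o(d)$. Both hold for any fixed $\eta_0>0$.

Keeping only the forward term in the denominator of $Q$, we get
\[
Q\leq\frac{\beta^{-d}e^{-\|Z\|^2/(2\beta^2)}+e^{-\|Z+2v\|^2/2}}{e^{-\|Z\|^2/2}}
=\beta^{-d}e^{(1-\beta^{-2})\|Z\|^2/2}+e^{-2d^2-2\ip vZ}.
\]
The claim follows from $\|Z\|^2=d+O_P(\sqrt d)$, $\ip vZ=O_P(d)$ and $\log\beta>(1-\beta^{-2})/2$.
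\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We use the units of Appendix~\ref{app:main}.

(i) Condition on $I$, and put $l=\epsilon L$, $s=\epsilon S$ and $u=\Gamma/8$. The vector in Lemma~\ref{lem:upper} is $\xi(Z)$, where
\[
\xi(x)=v_I(\theta)-v_I\big(\theta+v_I(\theta)+x\big).
\]
It is the gradient of a function $\psi$ whose Hessian has operator norm at most $l$ and nuclear norm at most $s$. Also $\|\xi(0)\|\leq lK$.

We first bound $\|\xi(Z)\|$. By the heat equation, the function
\[
\Psi(x)=\E\psi(x+Z)-\psi(x)=\frac12\int_0^1\E\,\mathrm{tr}\,\nabla^2\psi(x+\sqrt tZ)\,dt
\]
takes values in $[-s/2,s/2]$. Its gradient is $2l$-Lipschitz, so $\|\nabla\Psi(0)\|^2\leq4l(\Psi(0)-\inf\Psi)\leq4ls$. That is, $\|\E\xi(Z)-\xi(0)\|\leq2\sqrt{ls}$. The Gaussian variance bound gives $\E\|\xi(Z)-\E\xi(Z)\|^2\leq\E\|\nabla^2\psi(Z)\|_F^2\leq ls$. Since $\|\xi\|$ is $l$-Lipschitz, with probability at least $1-e^{-u}$,
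\begin{equation}\label{eq:xi}
\|\xi(Z)\|\leq lK+3\sqrt{ls}+l\sqrt{2u}\leq5\alpha\sqrt\Gamma .
\end{equation}

Next we bound $\ip Z{\xi(Z)}$. Put $t=1/(2\alpha)$, so that $tl\leq1/2$. The map $x\mapsto x-t\xi(x)$ is a diffeomorphism of $\R^d$ with Jacobian determinant at least $e^{-2ts}$. Changing variables in $\int\phi=1$ gives
\[
\E\exp\big\{t\ip Z{\xi(Z)}-t^2\|\xi(Z)\|^2/2-2ts\big\}\leq1 .
\]
So with probability at least $1-e^{-u}$, we have $\ip Z{\xi(Z)}\leq2s+t\|\xi(Z)\|^2/2+u/t$. Together with \eqref{eq:xi}, this gives $\ip Z{\xi(Z)}\leq8.5\,\alpha\Gamma$.

By Assumption~\ref{as:target}, outside an event of total probability $5e^{-\Gamma/8}$,
\[
C\leq\big(8.5+2.5+12.5\alpha+\alpha+8^{-1/2}\big)\alpha\Gamma\leq12\alpha\Gamma .
\]
The claim follows from Lemma~\ref{lem:upper} with threshold $12\alpha\Gamma$.

(ii) We have $R_N^2+2d\leq20Nd+2N^2K^2$. Hence $1/\Gamma\leq(20c_1+2c_1^2)/A'$. Take $\alpha=1/200$, and choose $c_1$ so small that $\Gamma\geq A'/\alpha^2$. Part (i) then applies and bounds the one-step error by $7e^{-\Gamma/16}\leq d^{-2}$. Since $N\leq d$, the result follows from \eqref{eq:couple}.
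\end{proof}

\end{document}
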